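\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\db}{\bar{\partial}}
\newcommand{\MA}{\mathrm{MA}_{\mathrm{opt}}}
\newcommand{\FL}{\mathrm{FL}_{\mathrm{opt}}}
\newcommand{\OS}{\mathrm{OS}_{\mathrm{opt}}}
\newcommand{\US}{\mathrm{US}_{\mathrm{opt}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{An order-independent comparison of step-tracking and $H^\infty$ performance limitations}
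\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limits on step tracking for a rational continuous-time {\scriptsize SISO} plant under unity feedback are compared with the least achievable sensitivity peak $M$. The plant has at least one pole and one zero in the right half-plane, all simple, and none on the imaginary axis. When these poles and zeros are real, or lie in a fixed sector narrower than the half-plane, and $M\ge3$, we prove that the least maximum amplitude and the least fluctuation of the error lie between constant multiples of $M/\log M$ and $M\log\log M$. The constants do not depend on the number of poles and zeros. Both orders are attained by plants with real poles and zeros, the larger one already by overshoot. Overshoot alone has no lower bound in terms of $M$. However, for $N$ real right-half-plane poles and zeros, the separately optimised overshoot and undershoot bound the least maximum amplitude, up to a factor of order $N^2\log^2N$.
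\end{abstract}

\section{Introduction}

Unstable poles and non-minimum-phase zeros limit what feedback can do, and this limitation is measured in two ways. In the frequency domain one asks for the least peak $M$ of the sensitivity function. This is a Nevanlinna--Pick problem \cite{ZF,KT}, and $M$ is found from one eigenvalue computation, however many poles and zeros there are. In the time domain one asks for the least overshoot, undershoot or maximum amplitude of the error in response to a step. This paper determines how far the first answer decides the second.

The time-domain problem for a fixed input goes back to Dahleh and Pearson \cite{DP}. Duality theories covering overshoot and related measures were given in discrete time in \cite{HEHW}, and in continuous time by Wenczel and Hill \cite{WH}, whose paper is our starting point. There each limit is expressed as a maximum over a set of exponential sums. The maximum is evaluated for the plant $(s-z)/(s-p)$ with $z>p>0$: with $h=p/(z-p)$, the least overshoot, maximum amplitude and fluctuation are
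$$
h,\qquad \frac1{1-2^{-1/h}},\qquad \frac{(h+1)^{h+1}}{2h^h}\,.
$$
For this plant $M=2h+1$, so all three grow in proportion to $M$. It is natural to ask whether the single number $M$ governs the time-domain limits of every plant.

The estimates known to us do not settle this. The classical lower bounds on overshoot and undershoot \cite{Mid,SBG,LMB} use one or two poles or zeros at a time. Taghavian \cite{Tag} allows any number of zeros, but treats monotonic tracking with two-parameter controllers, where unstable poles impose no constraint. The general comparison between the two domains, due to Boyd and Doyle \cite{BD} (see \cite{BB} for continuous time), bounds the peak gain of a system of order $n$ by $2n+1$ times its $H^\infty$ norm. It deteriorates with the order, and $M$ places no bound on the order. For instance, a zero at $1$ together with $k\ge2$ poles in $(0,1/k)$ gives $M\le9$.

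We show that the order plays no part in the comparison of the two {\em limits}. Throughout, the plant has at least one pole and one zero in the right half-plane, all simple, and none on the imaginary axis. Let $\zeta$ be the least value of $\re\lambda/|\lambda|$ over these poles and zeros, so that $\zeta=1$ when they are real. Then the least maximum amplitude $\MA$ of the step error satisfies
\begin{equation}\label{eq:intro}
c\,\zeta^5\,\frac{M}{1+\log M}\ \le\ \MA\ \le\ C\,M\left(1+\log\frac{1+\log M}{\zeta}\right)
\end{equation}
with absolute constants $c$ and $C$, and so does the least fluctuation. The upper bound is met by a rational controller whose sensitivity peak is also at most $CM$.

Neither logarithm can be removed. For large $M$ the upper bound has the exact worst-case order in $M$ and $\zeta$ jointly, even for overshoot. In particular, there are plants with real poles and zeros for which every controller overshoots by an amount of order $M\log\log M$. There are others whose error can be held to order $M/\log M$.

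We also take up a question stressed in \cite{WH}, that of conflict between objectives. By the results there, overshoot and undershoot can each be made arbitrarily small when no right-half-plane pole or zero is real, although (\ref{eq:intro}) may forbid doing both at once. When all $N$ of them are real, we show that the conflict is at most polynomial in $N$.

The main idea is that unstable poles and zeros cannot both be dense near the same frequency. For fixed $\zeta$, the smaller density is at most of order $\log M$, and where one density exceeds this level the other falls in proportion. Thus $\log M$ takes the place of the order of the plant. To exploit this we use the $\db$ method from the corona problem \cite{Hor,Gar}, with a cut-off adapted to the two densities. One construction gives both sides of (\ref{eq:intro}).

\section{Mathematical Preliminaries}

\subsection{basic notation}

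Let $\R_+=[0,\infty)$ and $\C_+=\{s\mid\re s>0\}$, and let $H^\infty$ be the space of bounded analytic functions on $\C_+$. A function is called {\em stable} if it is real-rational, proper, and without poles in $\overline{\C_+}$. Laplace transforms carry a hat. The {\em step response} of a stable $H$ is the function $y$ with $\hat y=H/s$. We write $\la f,g\ra=\int_0^\infty fg\,dt$. The letter $e$ is reserved for error signals, and $\ee$ is the base of the logarithm.

The relation $a\lesssim b$ means that $a\le Cb$ with an {\em absolute} constant $C$. In particular $C$ does not depend on the plant, its order or its relative degree. If $a\lesssim b\lesssim a$ we write $a\asymp b$.

\subsection{Pick's theorem}

We need the following case of Pick's theorem (see \cite{Gar,DFT}).

\begin{prop}\label{prop:pick}
Let $\lambda_1,\ldots,\lambda_N\in\C_+$ be distinct, and let $w_j\in\{0,1\}$. Among the $S\in H^\infty$ with $S(\lambda_j)=w_j$ for all $j$ there is one of least norm. That norm is the least $\mu\ge0$ for which the matrix $[(\mu^2-w_iw_j)/(\lambda_i+\bar\lambda_j)]$ is positive semidefinite, that is, for which
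$$
\Big\|\sum_j w_jc_j\ee^{-\lambda_jt}\Big\|_{L^2(\R_+)}\le\mu\Big\|\sum_j c_j\ee^{-\lambda_jt}\Big\|_{L^2(\R_+)}\quad\text{for all }c\in\C^N .
$$
\end{prop}

\subsection{estimates for Blaschke products}

We identify $\C_+$ with a strip by writing
$$
s=\ee^\sigma,\qquad \sigma=x+i\theta,\qquad |\theta|<\pi/2 ,
$$
and use the same letter for a function of $s$ and of $\sigma$. Let $0<\zeta\le1$, and let $X\subset\C_+$ be a finite set whose points satisfy $\re\lambda\ge\zeta|\lambda|$. Define
$$
B_X(s):=\prod_{\lambda\in X}\frac{s-\lambda}{s+\bar\lambda}\,,\qquad
D_X(x):=\sum_{\lambda\in X}\sech(x-\log|\lambda|)\,.
$$
Thus $D_X(x)$ is a smoothed count of the points of $X$ with modulus near $\ee^x$. A point $\sigma$ of the closed strip is called {\em clear of $X$} if either $\cos\theta\le\zeta/2$, or $|x-\log|\lambda||\ge1$ for all $\lambda\in X$. Boundary points are always clear of $X$.

\begin{lem}\label{lem:B}
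\begin{enumerate}
\item[(a)] $|D_X'|\le D_X$ and $|D_X''|\le D_X$. Hence $D_X(x)\le\ee^{|x-y|}D_X(y)$.
\item[(b)] $|B_X|\le\exp(-\frac12\zeta D_X(x)\cos\theta)$ on the closed strip.
\item[(c)] At points clear of $X$,
$$
|1/B_X|\le\exp\big(9\zeta^{-2}D_X(x)\cos\theta\big),\qquad |\partial_xB_X|\le9\zeta^{-2}D_X(x)\,|B_X|\,.
$$
\end{enumerate}
\end{lem}

\begin{Proof}
Part (a) holds for each term. For the rest, consider one factor $b$ of $B_X$, with $\lambda=|\lambda|\ee^{i\alpha}$ and $\xi=x-\log|\lambda|$. Then
\begin{equation}\label{eq:dist}
\begin{aligned}
|s-\lambda|^2&=2|s\lambda|\,(\cosh\xi-\cos(\theta-\alpha)),\\
|s+\bar\lambda|^2&=2|s\lambda|\,(\cosh\xi+\cos(\theta+\alpha)),
\end{aligned}
\end{equation}
and the second quantity exceeds the first by $4|s\lambda|\cos\theta\cos\alpha$. Therefore $1-|b|^2\ge\zeta\cos\theta\sech\xi$, which gives (b).

At a clear point either $|\xi|\ge1$, or $|\theta-\alpha|\ge\cos\alpha-\cos\theta\ge\zeta/2$. In both cases $\cosh\xi-\cos(\theta-\alpha)\ge\frac19\zeta^2\cosh\xi$. Hence
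$$
|b|^{-2}-1\le18\zeta^{-2}\cos\theta\sech\xi,\qquad
\Big|\frac{\partial_xb}{b}\Big|=\frac{2|s|\re\lambda}{|s-\lambda||s+\bar\lambda|}\le9\zeta^{-2}\sech\xi ,
$$
and (c) follows.
\end{Proof}

\subsection{a bound for step responses}

The next lemma is a continuous-time relative of Landau's logarithmic bound for the partial sums of a bounded power series \cite{Lan}.

\begin{lem}\label{lem:step}
Let $H$ be stable, with $|H(i\omega)|\le A$ and $|\omega H'(i\omega)|\le A\Omega$ for all real $\omega$, where $\Omega\ge1$. Then its step response satisfies $\|y\|_\infty\le A(3+\log\Omega)$.
\end{lem}

\begin{Proof}
For $t>0$ we have $y(t)=\frac1{2\pi i}\int H(s)\ee^{st}\,ds/s$, taken along the imaginary axis indented to the right by a semicircle of radius $1/t$. The semicircle contributes at most $A\ee/2$. The range $1/t\le|\omega|\le\Omega/t$ contributes at most $(A/\pi)\log\Omega$. Integration by parts gives
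$$
\Big|\int_{\Omega/t}^\infty H(i\omega)\ee^{i\omega t}\frac{d\omega}\omega\Big|
\le\frac A\Omega+\frac1t\int_{\Omega/t}^\infty\frac{A(\Omega+1)}{\omega^2}\,d\omega\le3A,
$$
so the two tails together contribute at most $3A/\pi$.
\end{Proof}

\section{Problem Formulation}

\subsection{feasible set}\label{sec:feas}

The setting is that of \cite{WH} with a unit step as reference. A proper real-rational plant $P$, of relative degree $\theta_p$, is placed in a one-degree-of-freedom loop with a proper rational controller $\mathcal C$ of unrestricted order. The following assumptions are in force throughout.

\begin{quote}
$P$ has no pole or zero on the imaginary axis. It has at least one pole and at least one zero in $\C_+$, and all its poles and zeros in $\C_+$ are simple.
\end{quote}

These poles and zeros in $\C_+$ are called the {\em nodes}, and from now on the poles and zeros of a plant mean its nodes. Their total number is $N$, and
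$$
\zeta:=\min\{\re\lambda/|\lambda|\ \mid\ \lambda\text{ a node}\}\in(0,1].
$$
An {\em interpolant} is a function $S\in H^\infty$ equal to $0$ at the poles and to $1$ at the zeros. It is {\em admissible} if moreover it is stable, $S(0)=0$, $S(\infty)\ne0$, and $1-S=O(s^{-\theta_p})$ at infinity. By the usual interpolation conditions for internal stability \cite{DFT}, the admissible $S$ are exactly the sensitivity functions $1/(1+P\mathcal C)$ of the stabilising controllers that give zero steady-state error. The error signal $e$ is the step response of $S$.

The requirements of rationality and of the correct behaviour at $0$ and $\infty$ cost only absolute factors. This is the content of the next lemma, proved in Appendix B.

\begin{lem}\label{lem:rat}
\begin{enumerate}
\item[(a)] If some interpolant satisfies $|S|\le A$ and $|sS'(s)|\le A\Omega$ on $\C_+$, where $\Omega\ge1$, then some admissible $S_1$ satisfies $|S_1|\lesssim A$ and $|sS_1'(s)|\lesssim A\Omega$ on $\overline{\C_+}$.
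\item[(b)] If some stable interpolant has step response bounded by $K$, then some admissible $S_1$ has step response bounded by $2K+3$.
\end{enumerate}
\end{lem}

\subsection{performance objectives}

As in \cite{WH}, maximum amplitude, fluctuation, overshoot and undershoot are measured by
\begin{align*}
f_{ma}(e)&:=\|e\|_\infty, & f_{fl}(e)&:=\tfrac12(\sup e-\inf e),\\
f_{os}(e)&:=\sup_t\max\{-e(t),0\}, & f_{us}(e)&:=\sup_t\max\{e(t)-1,0\}.
\end{align*}
Their infima over the admissible $S$ are denoted $\MA$, $\FL$, $\OS$ and $\US$. Since $e(t)\to0$,
\begin{equation}\label{eq:elem}
\FL\le\MA\le2\FL,\qquad \OS\le\MA,\qquad\US\le\MA .
\end{equation}
The frequency-domain limit is
$$
M:=\min\{\|S\|_\infty\mid S\text{ an interpolant}\}\ge1 ,
$$
and is given by Proposition~\ref{prop:pick}. It is classical that $M$ is the infimum of the sensitivity peak over the stabilising controllers \cite{ZF,KT}. We abbreviate
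$$
\ell:=1+\log M .
$$

\subsection{statement of the main results}

\begin{thm}\label{thm:main}
For every plant as in Section~\ref{sec:feas}:
\begin{enumerate}
\item[(i)] each admissible $S$ has $\|e\|_\infty\gtrsim\zeta^5M/\ell$;
\item[(ii)] some admissible $S$ has both $\|S\|_\infty\lesssim M$ and $\|e\|_\infty\lesssim M(1+\log(\ell/\zeta))$.
\end{enumerate}
Consequently
$$
\zeta^5\,\frac M\ell\ \lesssim\ \FL\ \le\ \MA\ \lesssim\ M\Big(1+\log\frac\ell\zeta\Big),
$$
and the upper bound holds also for $\OS$ and $\US$.
\end{thm}

\begin{thm}\label{thm:sharp}
There is an absolute constant $\mu_0$ such that, for every $\mu\ge\mu_0$:
\begin{enumerate}
\item[(i)] for each $\zeta_0\in(0,1]$ there is a plant with $M\le\mu$, $\zeta\ge\zeta_0$ and
$$
\OS\gtrsim\mu\log\frac{\log\mu}{\zeta_0}\,;
$$
\item[(ii)] there is a plant with real nodes, $M\ge\mu$ and $\MA\lesssim\mu/\log\mu$.
\end{enumerate}
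\end{thm}

Taken together, the two theorems give, for large $\mu$,
$$
\sup_{M\le\mu,\ \zeta\ge\zeta_0}\OS\ \asymp\sup_{M\le\mu,\ \zeta\ge\zeta_0}\MA\ \asymp\ \mu\log\frac{\log\mu}{\zeta_0}\,,
\qquad
\inf_{M\ge\mu,\ \zeta=1}\MA\ \asymp\ \frac\mu{\log\mu}\,.
$$

There is no lower bound for $\OS$ in terms of $M$. For $(s-z)/(s-p)$ with $0<z<p$, the overshoot dual of \cite{WH} has value zero, while $M=(p+z)/(p-z)$ may be as large as we please. For real nodes, however, the two one-sided limits cannot both be small, even though they are approached by different controllers.

\begin{thm}\label{thm:osus}
If all $N$ nodes are real, then
$$
\MA\lesssim N^2(1+\log N)^2\,(1+\OS+\US).
$$
Hence, by Theorem~\ref{thm:main},
$$
\frac{M}{\ell\,N^2(1+\log N)^2}\ \lesssim\ 1+\OS+\US\ \lesssim\ M(1+\log\ell).
$$
\end{thm}

\section{Comparison of the Limits}

Let $B_p,D_p$ and $B_z,D_z$ be the functions of Lemma~\ref{lem:B} for the set of poles and the set of zeros respectively. Put
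$$
B:=B_pB_z,\qquad D:=D_p+D_z,\qquad L:=2\zeta^{-2}\log(3M)>2 .
$$
Each interpolant $S$ determines two $H^\infty$ functions
\begin{equation}\label{eq:Q}
Q_p:=S/B_p,\qquad Q_z:=(1-S)/B_z .
\end{equation}
If $\|S\|_\infty=M$, then $|Q_p|\le M$ and $|Q_z|\le2M$ by the maximum principle.

\subsection{Separation of the Poles from the Zeros}

\begin{lem}\label{lem:sep}
We have $\min\{D_p,D_z\}\le L$ everywhere. Suppose that $D(x)\ge6L$ and $D_p(x)\ge D_z(x)$. Then $|x-\log|z||\ge1$ for every zero $z$, and
$$
D_z(x)\le8L^2/D(x).
$$
The same holds with poles and zeros interchanged.
\end{lem}

\begin{Proof}
An interpolant of norm $M$ gives
$$
1\le|S|+|1-S|\le M|B_p|+2M|B_z| .
$$
Apply Lemma~\ref{lem:B}(b). On the line $\theta=0$ we obtain $\min\{D_p,D_z\}\le L$. At a node one of the two products vanishes and $\cos\theta\ge\zeta$, so
\begin{equation}\label{eq:atnodes}
D_p(\log|z|)\le L\ \text{ at each zero }z,\qquad D_z(\log|p|)\le L\ \text{ at each pole }p .
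\end{equation}

Now let $x$ be as stated. Then $D_p(x)\ge5L$, so $d:=\log(D_p(x)/L)>1$. By Lemma~\ref{lem:B}(a), $D_p>L$ on $(x-d,x+d)$. By (\ref{eq:atnodes}) this interval contains no point $\log|z|$. Also $D_z\le L$ on it, and by continuity at its endpoints. We treat separately the zeros to its left and to its right, and use $\ee^{-|\xi|}\le\sech\xi\le2\ee^{-|\xi|}$. This gives
$$
D_z(x)\le2\ee^{-d}\big(D_z(x-d)+D_z(x+d)\big)\le\frac{4L^2}{D_p(x)}\le\frac{8L^2}{D(x)}\,.
$$
The argument is symmetric in poles and zeros.
\end{Proof}

\subsection{Regularisation of an Interpolant}

Define
$$
\kappa:=14\zeta^{-2},\qquad\delta(x):=\frac{\kappa L^2}{L+D(x)}\,,\qquad
\mathcal T:=\{\sigma\mid1\le\delta(x)\cos\theta\le2\},
$$
and note that
\begin{equation}\label{eq:delta}
\delta\le\kappa L,\qquad\delta D\le\kappa L^2,\qquad\kappa L\asymp\zeta^{-4}\ell .
\end{equation}
Where the nodes are sparse, $\mathcal T$ consists of two layers at distance about $1/(\kappa L)$ from the edges of the strip. Where one type of node becomes dense, the layers move inwards, meet, and end. The following result shows that only the behaviour of an interpolant on $\mathcal T$ matters. Its proof is given in Appendix A.

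\begin{prop}\label{prop:reg}
\begin{enumerate}
\item[(a)] For every interpolant $S$, with $Q_p$ and $Q_z$ as in (\ref{eq:Q}),
$$
M\lesssim1+\sup_{\mathcal T}\,(|Q_p|+|Q_z|).
$$
\item[(b)] There is an interpolant $\widetilde S$ with $|\widetilde S|\lesssim M$ and $|s\widetilde S'(s)|\lesssim M(\kappa L)^2$ on $\C_+$.
\end{enumerate}
\end{prop}

\subsection{Maximum Amplitude and Fluctuation}

To use part (a) we must bound the quotients (\ref{eq:Q}) by the size of the error signal. We do so through the $L^1$ norm of a kernel built from a Blaschke product, a device used by Newman \cite{New} for M\"untz polynomials.

\begin{lem}\label{lem:div}
Let $H$ be stable and vanish on a set $X$ of nodes, and let its step response $y$ be bounded by $K$. Then at each point $s=\ee^{x+i\theta}$ of $\C_+$, with $\eta:=\cos\theta$,
$$
|H/B_X|\lesssim K\big(\eta^{-2}+\eta^{-1}\zeta^{-2}D_X(x)\big)^{1/2}.
$$
\end{lem}

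\begin{Proof}
After a change of time scale we may assume $x=0$, so that $|s|=1$ and $\re s=\eta$. Put $Q:=H/B_X$, $W(s):=s^2/(s+1)^2$ and
$$
G(\omega):=\frac{W(i\omega)}{B_X(i\omega)\,(s-i\omega)}\,.
$$
This is a rational function without real poles that vanishes at $0$ and at infinity. Hence $G(\omega)=\int_\R\gamma(t)\ee^{i\omega t}dt$ for an exponentially decaying $\gamma$. The formulas of Cauchy and Parseval give
$$
\frac{Q(s)W(s)}s=\frac1{2\pi}\int_\R\frac{H(i\omega)}{i\omega}\,G(\omega)\,d\omega=\int_0^\infty y(t)\gamma(t)\,dt .
$$
For the second equality, apply Parseval's formula to $y(t)\ee^{-\epsilon t}$ and let $\epsilon\downarrow0$. The limit is justified because $G(\omega)/\omega$ is integrable.

We have $|W(s)|\ge1/4$. Carlson's inequality $\|\gamma\|_1^2\le2\pi\|\gamma\|_2\|t\gamma\|_2$ (Cauchy--Schwarz with weight $a^2+t^2$, optimised over $a$) therefore yields
$$
|Q(s)|^2\le16K^2\,\|G\|_2\,\|G'\|_2 .
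$$
Since $|G|\le1/|s-i\omega|$, we have $\|G\|_2\lesssim\eta^{-1/2}$. By Lemma~\ref{lem:B}(a) and (c),
$$
|W(i\omega)B_X'(i\omega)|\le\min\{\omega^2,1\}\,\frac{9\zeta^{-2}D_X(0)\max\{|\omega|,1/|\omega|\}}{|\omega|}=9\zeta^{-2}D_X(0).
$$
Also $|W'(i\omega)|\le2$ and $1/|s-i\omega|\le1/\eta$. Thus $\|G'\|_2\lesssim\eta^{-1/2}(\eta^{-1}+\zeta^{-2}D_X(0))$, and the result follows.
\end{Proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
(i) Let $S$ be admissible and $K:=\|e\|_\infty$. The step responses of $S$ and $1-S$ are bounded by $1+K$. On $\mathcal T$ we have $1/\cos\theta\le\delta$, so Lemma~\ref{lem:div} and (\ref{eq:delta}) give
$$
|Q_p|+|Q_z|\lesssim(1+K)\big(\delta^2+\zeta^{-2}\delta D\big)^{1/2}\lesssim(1+K)\,\kappa L\quad\text{on }\mathcal T .
$$
By Proposition~\ref{prop:reg}(a), $M\lesssim(1+K)\zeta^{-4}\ell$. At any zero $z$ we have $1=|z\hat e(z)|\le K/\zeta$. Hence $1+K\le2K/\zeta$, and $M\lesssim K\zeta^{-5}\ell$.

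(ii) By Proposition~\ref{prop:reg}(b) and Lemma~\ref{lem:rat}(a), some admissible $S$ has $|S|\lesssim M$ and $|sS'(s)|\lesssim M(\kappa L)^2$. Lemma~\ref{lem:step} then gives
$$
\|e\|_\infty\lesssim M(1+\log\kappa L)\lesssim M(1+\log(\ell/\zeta)).
$$
The remaining assertions follow from (\ref{eq:elem}).\hfill$\Box$

\begin{remark}
Some dependence on $\zeta$ is necessary in (i). Fix $\epsilon>0$, and take poles $1\pm iY$ and zeros $1+\epsilon\pm iY$. Then $M\ge1/|B_p(1+\epsilon+iY)|\ge2/\epsilon$. Seek $e$ in the span of $\ee^{(-1\pm iY)t}$ and $\ee^{(-2\pm iY)t}$ with $\hat e(p)=0$ at the poles and $\hat e(z)=1/z$ at the zeros. As $Y\to\infty$, the matrix of this system tends to a block-diagonal matrix with invertible Cauchy blocks, and the right-hand side tends to zero. By Lemma~\ref{lem:rat}(b), $\MA\le4$ for large $Y$.
\end{remark}

\subsection{Overshoot versus Undershoot}

One-sided bounds on the error can only be tested against non-negative exponential sums. We therefore need non-negative majorants. The argument below is a zero-counting one, of the kind usual for Chebyshev systems \cite{BE}.

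\begin{lem}\label{lem:maj}
Let $E$ be the real span of $\ee^{-\lambda_1t},\ldots,\ee^{-\lambda_jt}$, where the $\lambda_i$ are distinct and positive, and let $\tau:=\sum_i1/\lambda_i$. There is $g\in E$ with $\int_0^\infty g\le3\tau$ such that
$$
|f(t)|\le2\|f\|_\infty\,g(t)\quad\text{for all }f\in E,\ t\ge0 .
$$
\end{lem}

\begin{Proof}
A nonzero element of $E$ has at most $j-1$ real zeros. Let $\epsilon(T)$ be the distance from the constant $1$ to $E$ in $C[0,T]$. Clearly $\epsilon(T)\to0$ as $T\to0$. For $T\ge T_0>0$ the best approximations are bounded by $2$ on $[0,T_0]$, and so lie in a fixed compact subset of $E$. It follows that $\epsilon$ is continuous and tends to $1$ at infinity. Choose $T$ with $\epsilon(T)=1/2$, and let $g$ be the best approximation. By the alternation theorem, $1-g$ takes the values $\pm1/2$ alternately at $j+1$ points of $[0,T]$.

Let $f\in E$ with $\|f\|_\infty<1/2$. On $[0,T]$ we have $g+f>0$. The function $1-g-f$ alternates in sign at the same $j+1$ points, so it has $j$ zeros in $(0,T)$. Call the last of these $t^*$. The derivative of $g+f$ is a nonzero element of $E$, and by Rolle's theorem it has $j-1$ zeros before $t^*$. It therefore has no others. So on $[t^*,\infty)$ the function $g+f$ decreases from $1$ to its limit $0$, and $g+f>0$ on all of $\R_+$. Applying this to $\pm f$ gives the majorisation. Taking $f=0$ gives $0<g\le3/2$.

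Finally, define $r\in E$ by
$$
\hat r(s):=\frac1s\Big(1-\prod_i\frac{\lambda_i-s}{\lambda_i+s}\Big).
$$
Since $\hat r(\lambda_i)=1/\lambda_i$, we have $\la f,r\ra=\int_0^\infty f$ for all $f\in E$. In particular $\|r\|_2^2=\hat r(0)=2\tau$. Hence $(\int g)^2\le2\tau\int g^2\le3\tau\int g$.
\end{Proof}

\noindent{\bf Proof of Theorem~\ref{thm:osus}:}
Order the nodes as $\lambda_1>\cdots>\lambda_N$, and let $E_j$ be the real span of the first $j$ functions $\ee^{-\lambda_it}$. The Takenaka--Malmquist functions $\varphi_j\in E_j$, given by
$$
\hat\varphi_j(s)=\frac1{s+\lambda_j}\prod_{i<j}\frac{s-\lambda_i}{s+\lambda_i}\,,
$$
form an orthogonal basis of $E_N$, with $\|\varphi_j\|_2^2=1/(2\lambda_j)$. Lemma~\ref{lem:step} applies to $s\hat\varphi_j$ with $A=1$ and $\Omega=N$. So $\|\varphi_j\|_\infty\le a:=3+\log N$.

Let $e_1$ and $e_2$ be the errors of any two admissible sensitivity functions. They have the same inner products with every element of $E_N$. Put $K_1:=f_{os}(e_1)$ and $K:=1+K_1+f_{us}(e_2)$, so that $e_1+K_1\ge0$ and $e_2+K_1\le K$. Let $g_j$ be given by Lemma~\ref{lem:maj} for $E_j$. Then $|\varphi_j|\le2ag_j$ and $\int g_j\le3j/\lambda_j$, whence
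$$
|\la e_1+K_1,\varphi_j\ra|\le2a\la e_1+K_1,g_j\ra=2a\la e_2+K_1,g_j\ra\le6aKj/\lambda_j .
$$
The same bound holds for $|\la K_1,\varphi_j\ra|$, so $|\la e_1,\varphi_j\ra|\le12aKj/\lambda_j$.

The function $e_*:=\sum_j2\lambda_j\la e_1,\varphi_j\ra\varphi_j$ has the same inner products with $E_N$ as $e_1$. Thus $s\hat e_*$ is a stable interpolant, and $\|e_*\|_\infty\le24a^2N^2K$. Apply Lemma~\ref{lem:rat}(b), and take the infimum over $e_1$ and $e_2$ separately.\hfill$\Box$

\section{Extremal Plants}

This section proves Theorem~\ref{thm:sharp}. In each example only the nodes are specified, and $P$ is the quotient of the monic polynomials having those zeros and poles.

\subsection{Placing the Zeros}

For the real examples we first choose the function that is to be an interpolant, and then put the zeros where it equals $1$. Given a large number $\Lambda$, let
$$
k:=\Big\lfloor\frac{\log\Lambda}{\log50}\Big\rfloor,\qquad p_j:=k+j\quad(1\le j\le k),\qquad
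\Pi(s):=\prod_{j=1}^k\frac{p_j-s}{p_j+s}\,.
$$

\begin{lem}\label{lem:place}
Let $\Lambda$ exceed a suitable absolute constant. Let $F$ be real and continuous on $[k,2k+1]$, with $|F|\ge k^{-4}$ there. Then there are real $z_1,\ldots,z_k$ with $0<|z_j-p_j|\le1/3$ and $\Lambda\Pi(z_j)F(z_j)=1$.
\end{lem}

\begin{Proof}
At $s=p_j\pm1/3$ the numerator of $\Pi$ has modulus at least
$$
\tfrac13(\tfrac23)^{k-1}(j-1)!\,(k-j)!\ge3^{-k}(k-1)!\,,
$$
and the denominator is at most $(5k)^k$. Since $15\ee<50$, we get $|\Lambda\Pi F|\ge k^{-5}(50/15\ee)^k\ge1$ at both points when $k$ is large. The two values have opposite signs, and $\Pi(p_j)=0$. The intermediate value theorem gives $z_j$.
\end{Proof}

\subsection{Small Error with a Large Sensitivity Peak}

We prove Theorem~\ref{thm:sharp}(ii). The idea is to force a narrow resonance, which a step barely excites. Let
$$
F(s):=k\left(\frac{2s}{(s+1)^2+k^2}\right)^2 .
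$$
On $[k,2k+1]$ we have $F\gtrsim1/k$, so Lemma~\ref{lem:place} applies. Take the plant with poles $p_j$ and zeros $z_j$. Then $\Lambda\Pi F$ is a stable interpolant. Direct calculation gives $\|F\|_\infty\le k$ and, with $v=\omega^2$,
$$
\int_\R|F(i\omega)|\frac{d\omega}{|\omega|}=4k\int_0^\infty\frac{dv}{(v-k^2+1)^2+4k^2}\le2\pi .
$$
So the step response of $\Lambda\Pi F$ is bounded by $\Lambda$. By Lemma~\ref{lem:rat}(b), $\MA\le2\Lambda+3$.

An interpolant of least norm has the form $\Pi F_1$ with $\|F_1\|_\infty=M$. The difference $F_1-\Lambda F$ vanishes at every $z_j$, so
$$
|F_1-\Lambda F|\le(M+\Lambda k)\,|B_z|\quad\text{on }\C_+ .
$$
Evaluate this at $s_0=a+ik$, where $1\le a\le k$. There $\cos\theta\ge a/(2k)$ and $D_z\ge k\sech(\log3)=3k/5$, so Lemma~\ref{lem:B}(b) gives $|B_z(s_0)|\le\ee^{-a/7}$. On the other hand
$$
|F(s_0)|=\frac{4k|s_0|^2}{(a+1)^2\,|a+1+2ik|^2}\ge\frac k{8a^2}\,.
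$$
Fix an absolute constant $a\ge1$ with $\ee^{-a/7}\le1/(16a^2)$. For $k\ge a$ we obtain $2M\ge\Lambda k/(16a^2)$, that is, $M\gtrsim\Lambda\log\Lambda$. It remains to take for $\Lambda$ a sufficiently large absolute multiple of $\mu/\log\mu$.\hfill$\Box$

\subsection{Large Overshoot with Real Poles and Zeros}

\begin{prop}\label{prop:real}
For all large $\Lambda$ there is a plant with real nodes, $M\le4\Lambda$ and $\OS\gtrsim\Lambda\log\log\Lambda$.
\end{prop}

\begin{Proof}
We use a truncated Hilbert kernel, as in Fej\'er's examples of bounded functions with large Fourier sums \cite{Zyg}. Let $\rho:=k^{-1/4}$ and
$$
F_0(s):=\int_{\rho\le|v|\le1}\ee^{-s(1+v)}\frac{dv}v=-2\ee^{-s}\int_\rho^1\sinh(sv)\frac{dv}v\,,\qquad
F(s):=\frac{s-1}{s+1}F_0(s).
$$
The function $F_0$ is entire and bounded on $\C_+$, and
$$
F_0(i\omega)=-2i\ee^{-i\omega}I(\omega),\qquad I(\omega):=\int_\rho^1\sin(\omega v)\frac{dv}v\,,\qquad|I(\omega)|\le\min\{2,|\omega|\}.
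$$
Hence $\|F\|_\infty\le4$. On $[k,2k+1]$ we have $|F_0(s)|\ge2\ee^{-s}(\cosh s-\cosh\rho s)/s\gtrsim1/k$, so Lemma~\ref{lem:place} applies to $F$. Take the plant with poles $1,p_1,\ldots,p_k$ and zeros $z_1,\ldots,z_k$, and put $H:=\Pi F$. Then $\Lambda H$ is an interpolant, so $M\le4\Lambda$.

Let $\tau:=2\sum_j1/p_j$, which tends to $2\log2$ as $k\to\infty$, and let $t_0:=\tau+1$. For $G\in H^\infty$ define
$$
J(G):=\frac1{2\pi i}\int_{\re s=a}G(s)\exp(st_0+\rho^2s^2/2)\frac{ds}s\,.
$$
This does not depend on $a>0$. Let $S$ be admissible, with overshoot $K:=f_{os}(e)$. Then $J(S)$ is the integral of $e$ over $\R_+$ against the Gaussian density of mean $t_0$ and variance $\rho^2$. Therefore
\begin{equation}\label{eq:J1}
J(S)\ge-K .
\end{equation}

Next we evaluate $J(H)$. Since $H(0)=0$ we may take $a=0$. For real $\omega$,
$$
\Pi(i\omega)=\ee^{-i\omega\tau}\big(1+O(|\omega|^3/k^2)\big),\qquad\frac{i\omega-1}{i\omega+1}=1+O\Big(\frac1{1+|\omega|}\Big),
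$$
and both functions have modulus one. By the bound on $I$, the two error terms contribute $O(\rho^{-3}k^{-2})$ and $O(1)$. Thus
\begin{equation}\label{eq:J2}
\begin{aligned}
J(H)&=-\frac1\pi\int_\R\frac{I(\omega)}\omega\,\ee^{-\rho^2\omega^2/2}d\omega+O(1)\\
&=-\int_\rho^1\erf\Big(\frac v{\sqrt2\,\rho}\Big)\frac{dv}v+O(1)\ \le\ -\frac16\log k+O(1),
\end{aligned}
\end{equation}
because $\erf(1/\sqrt2)>2/3$.

Finally we show that $J(S)$ is close to $\Lambda J(H)$. This is where the pole at $1$ is used. Since $e+K\ge0$ and $\hat e(1)=0$, we have $|\hat e(s)+K/s|\le K$ for $\re s\ge1$. Hence $R:=(S-\Lambda H)/s$ is bounded by $2K+4\Lambda$ on that half-plane. It vanishes at the $2k$ points $\lambda=p_j,z_j$, so
$$
|R(s)|\le(2K+4\Lambda)\prod_\lambda\Big|\frac{s-\lambda}{s+\lambda-2}\Big|\qquad(\re s\ge1).
$$
Take $s=a+i\omega$ with $a:=1/\rho=k^{1/4}$. The square of each factor equals $1-4(a-1)(\lambda-1)/|s+\lambda-2|^2$. Uniformly for $|\omega|\le\sqrt k$,
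$$
\sum_\lambda\frac{\lambda-1}{|s+\lambda-2|^2}=\tau+o(1),
$$
so the product is at most $\exp(-(2\tau-o(1))a)$ there. Elsewhere we bound it by $1$. Now $2\tau-t_0\to2\log2-1>1/3$, and $t_0<3$. Also $|\exp(\rho^2s^2/2)|=\exp((1-\rho^2\omega^2)/2)$. For large $k$ it follows that
\begin{equation}\label{eq:J3}
|J(S)-\Lambda J(H)|\lesssim(K+\Lambda)\,a\,\big(\ee^{-a/3}+\ee^{3a-a^2/4}\big)=o(1)\,(K+\Lambda).
\end{equation}
By (\ref{eq:J1})--(\ref{eq:J3}), $K\ge\frac17\Lambda\log k$ for every admissible $S$ once $k$ is large.
\end{Proof}

\subsection{Large Overshoot with Oscillatory Poles and Zeros}

\begin{prop}\label{prop:osc}
For each $\epsilon\in(0,1]$ and each integer $k\ge1$ there is a plant with $\zeta\ge1/(7k)$, $M\lesssim1/\epsilon$ and $\OS\gtrsim\epsilon^{-1}\log(k+1)$.
\end{prop}

\begin{Proof}
The nodes are $1+2\pi ij$ and $\lambda_j:=1+\epsilon+2\pi ij$ for $|j|\le k$. The $\lambda_j$ with $|j|\equiv1\pmod4$ are zeros, and all other nodes are poles. Clearly $\zeta\ge1/(7k)$.

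An exponential sum on these nodes has the form $f(t)=\ee^{-t}(a(t)+\ee^{-\epsilon t}b(t))$, where $a$ and $b$ are trigonometric polynomials of period $1$. From
$$
\ee^tf(t)-\ee^{t+1}f(t+1)=(1-\ee^{-\epsilon})\,\ee^{-\epsilon t}b(t)
$$
we get $\|b\|_{L^2(0,1)}\lesssim\|f\|_2/\epsilon$. The part of $f$ belonging to the zeros is $\ee^{-(1+\epsilon)t}$ times a sum of some of the Fourier terms of $b$. Its $L^2(\R_+)$ norm is therefore $\lesssim\|f\|_2/\epsilon$. By Proposition~\ref{prop:pick}, $M\lesssim1/\epsilon$.

Let $c_j:=1-|j|/(k+1)$, and define
$$
g(t):=\big(\ee^{-t}-\ee^{-(1+\epsilon)t}\big)\sum_{|j|\le k}c_j\ee^{-2\pi ij(t-1/4)} .
$$
The sum is a Fej\'er kernel, non-negative and of mean one, and the first factor lies between $0$ and $\epsilon t\ee^{-t}$. Hence $g\ge0$ and $\int_0^\infty g\le3\epsilon$. For the error of any admissible $S$,
$$
3\epsilon f_{os}(e)\ge-\la e,g\ra=2\sum_{\substack{1\le j\le k\\ j\equiv1\ (4)}}c_j\re\frac i{\lambda_j}
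=2\sum_{\substack{1\le j\le k\\ j\equiv1\ (4)}}c_j\frac{2\pi j}{|\lambda_j|^2}\gtrsim\log(k+1).
$$
\end{Proof}

We can now deduce Theorem~\ref{thm:sharp}(i). Proposition~\ref{prop:real} with $\Lambda=\mu/4$ gives $\OS\gtrsim\mu\log\log\mu$, which suffices when $\zeta_0>1/7$. When $\zeta_0\le1/7$, apply also Proposition~\ref{prop:osc}, with $k=\lfloor1/(7\zeta_0)\rfloor$ and with $\epsilon$ a sufficiently large absolute multiple of $1/\mu$. This gives $M\le\mu$ and $\OS\gtrsim\mu\log(1/\zeta_0)$. Whichever of the two plants has the larger $\OS$ has the required property.\hfill$\Box$

\section{Conclusions}

For plants satisfying the assumptions of Section~\ref{sec:feas}, with nodes in a fixed sector, the least sensitivity peak determines the least maximum amplitude and fluctuation of the step error up to logarithms of itself, whatever the order of the plant. A single controller comes within a constant factor of the first limit and within logarithmic factors of the others. The orders $M/\log M$ and $M\log\log M$ are exact.

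Two points remain open. The power $\zeta^5$ in the lower bound is not claimed to be best possible. Also, unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:osus} involves the number of nodes, and we do not know whether it must.

\section{Appendix A: Proof of Proposition~\ref{prop:reg}}

Let $S$ be an interpolant, and put $A:=\sup_{\mathcal T}(|Q_p|+|Q_z|)$. We cut $S$ off across $\mathcal T$ and then restore analyticity by solving a $\db$ equation, where $\db=\frac12(\partial_x+i\partial_\theta)$.

Fix a smooth $\beta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$
g(x):=1-\beta\Big(\frac{D_z(x)}{2L}\Big),\qquad\chi(\sigma):=1-\beta(\delta(x)\cos\theta),\qquad\Phi:=g+\chi\,(S-g).
$$
Then $\chi=0$ near the edges of the strip, and $\chi=1$ off the set
$$
\mathcal N:=\{\sigma\mid\delta(x)\cos\theta\le2\}.
$$
The derivatives of $\chi$ vanish off $\mathcal T$, and $\delta\ge1$ on $\mathcal T$. By Lemma~\ref{lem:B}(a) we have $|\delta'|\le\delta$ and $|\delta''|\le3\delta$, and
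\begin{equation}\label{eq:cut}
|g'|+|g''|+|\partial_x\chi|\lesssim1,\qquad|\db\chi|+|\partial_x\db\chi|\lesssim\delta .
\end{equation}

\subsection{division by the Blaschke products}

We claim that, at points of $\mathcal N$,
\begin{equation}\label{eq:claim}
\begin{aligned}
|1/B_z|&\lesssim1, & |\partial_x(1/B_z)|&\lesssim\delta &&\text{if }x\in\supp(1-g),\\
|1/B_p|&\lesssim1, & |\partial_x(1/B_p)|&\lesssim\delta &&\text{if }x\in\supp g .
\end{aligned}
\end{equation}
Since $\delta\cos\theta\le2$, Lemma~\ref{lem:B}(c) reduces this to showing that the point is clear of the set $X$ in question, and that $\zeta^{-2}D_X(x)\le3\delta(x)$. There are three cases.

\begin{enumerate}
\item $D(x)<6L$. Then $\delta>2\zeta^{-2}L$. So $\cos\theta<\zeta^2/L<\zeta/2$, and the point is clear of all nodes. Also $\zeta^{-2}D<3\delta$.
\item $D(x)\ge6L$ and $D_p(x)\ge D_z(x)$. Then $D_z(x)\le L$, so $g=0$ near $x$ and only the first line of (\ref{eq:claim}) is at issue. By Lemma~\ref{lem:sep} the point is clear of the zeros, and $\zeta^{-2}D_z\le8\zeta^{-2}L^2/D\le\delta$.
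\item $D(x)\ge6L$ and $D_z(x)>D_p(x)$. Then $D_z(x)\ge5L$, so $g=1$ near $x$. The second line follows in the same way.
\end{enumerate}

By (\ref{eq:claim}), the function
$$
f:=\frac{S-g}B=(1-g)\frac{Q_p}{B_z}-g\,\frac{Q_z}{B_p}
$$
is smooth near every point of $\mathcal N$ in the open strip, and $|f|\lesssim A$ on $\mathcal T$. Now $S-\Phi$ equals $(1-\chi)Bf$ on $\mathcal N$ and vanishes off $\mathcal N$. So $\Phi$ agrees with $S$ at every node. Moreover $\db\Phi=Bh$, where
$$
h:=h_1+h_2,\qquad h_1:=\frac{(1-\chi)\,g'}{2B}\,,\qquad h_2:=f\,\db\chi .
$$
The support of $g'$ lies in both $\supp g$ and $\supp(1-g)$. Hence $h$ is smooth, and by (\ref{eq:delta}), (\ref{eq:cut}) and (\ref{eq:claim}),
\begin{equation}\label{eq:h}
|h_1|\lesssim1,\qquad|\partial_xh_1|\lesssim\kappa L,\qquad|h_2|\lesssim A\delta .
\end{equation}
The function $h_1$ vanishes where $D\ge6L$, and $h_2$ vanishes where $\delta<1$. Therefore
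\begin{equation}\label{eq:supp}
h(x+i\theta)=0\quad\text{whenever }D(x)>\kappa L^2 .
\end{equation}

For an integer $j$ and a function $\psi$ on the strip, write
$$
[\psi]_j:=\int_{-\pi/2}^{\pi/2}\ \sup_{j\le y\le j+1}|\psi(y+i\alpha)|\,d\alpha .
$$
On $[j,j+1]$ we have $\delta\asymp\delta(j)$. So the angles $\alpha$ for which $y+i\alpha\in\mathcal T$ for some $y\in[j,j+1]$ satisfy $\cos\alpha\lesssim1/\delta(j)$, and form a set of measure $\lesssim1/\delta(j)$. With (\ref{eq:h}) this gives
\begin{equation}\label{eq:hj}
[h]_j\lesssim1+A\quad\text{for all }j .
\end{equation}

\subsection{restoring analyticity}

For $s=\ee^\sigma$ and $s_1=\ee^{\sigma_1}$, with $\sigma_1=y+i\alpha$ in the open strip, let
$$
\Gamma(\sigma,\sigma_1):=\frac{2s\re s_1}{(s-s_1)(s+\bar s_1)}\,,\qquad
u(\sigma):=\frac1\pi\iint\Gamma(\sigma,\sigma_1)\,h(\sigma_1)\,dy\,d\alpha .
$$
As a function of $\sigma$, the kernel is analytic on the strip except for a simple pole of residue $1$ at $\sigma_1$. It depends on $x$ and $y$ only through $x-y$. From (\ref{eq:dist}) and $|s+\bar s_1|\ge\re s_1$,
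$$
|\Gamma|\lesssim\ee^{-|x-y|}\big(1+|\sigma-\sigma_1|^{-1}\big).
$$
As $h$ is bounded, it follows that $u$ is bounded and continuous on the closed strip, and that $\db u=h$ in the sense of distributions. Hence
$$
\widetilde S:=\Phi-Bu
$$
is analytic, bounded, and continuous on the closed strip. It agrees with $S$ at the nodes, and so is an interpolant. On the edges, $\widetilde S=g-Bu$ and $|B|=1$.

On the edges $\theta=\pm\pi/2$ we have $|\Gamma|=\cos\alpha/(\cosh(x-y)\mp\sin\alpha)$. This is a multiple of the Poisson kernel of the strip, and its integral in $y$ is $\pi\pm2\alpha\le2\pi$. Together with the exponential decay, this gives $\int_j^{j+1}|\Gamma|\,dy\lesssim\ee^{-|x-j|}$ uniformly in $\alpha$. Therefore
\begin{equation}\label{eq:u}
|u(x\pm i\pi/2)|\lesssim\sum_j\ee^{-|x-j|}\,[h]_j .
\end{equation}
By (\ref{eq:hj}) and the maximum principle for bounded functions on a strip,
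$$
M\le\|\widetilde S\|_\infty\lesssim1+A .
$$
This proves (a).

\subsection{the derivative bound}

For (b), start from an interpolant $S$ of norm $M$. Then $|Q_p|+|Q_z|\le3M$ on the whole strip, so $\|\widetilde S\|_\infty\lesssim M$.

A point of $\mathcal T$ lies at distance at least $\cos\theta\ge1/\delta$ from the edges. Cauchy's estimate gives $|\partial_xQ_p|+|\partial_xQ_z|\le3M\delta$ there. By (\ref{eq:cut}) and (\ref{eq:claim}), $|\partial_xf|\lesssim M\delta$ and $|\partial_xh_2|\lesssim M\delta^2$ on $\mathcal T$. The argument for (\ref{eq:hj}), with (\ref{eq:delta}) and (\ref{eq:h}), now gives $[\partial_xh]_j\lesssim M\kappa L$. Since $u$ is a convolution in $x$, the estimate (\ref{eq:u}) holds also for the pair $\partial_xu$, $\partial_xh$. Thus
$$
|\partial_xu|\lesssim M\kappa L\quad\text{on the edges.}
$$

It remains to bound $u\,\partial_xB$, where $\partial_xB$ may be arbitrarily large. Let $d$ be the distance from $x$ to the set of integers $j$ with $[h]_j\ne0$. (If there are none, then $u=0$.) By (\ref{eq:hj}) and (\ref{eq:u}), $|u|\lesssim M\ee^{-d}$ on the edges. By (\ref{eq:supp}) and Lemma~\ref{lem:B}(a), $D(x)\le\ee^{d+1}\kappa L^2$. By Lemma~\ref{lem:B}(c), $|\partial_xB|\le\kappa D$ on the edges. The exponentials cancel, and we obtain
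$$
|\partial_x\widetilde S|\le|g'|+|u\,\partial_xB|+|\partial_xu|\lesssim M(\kappa L)^2\quad\text{on the edges.}
$$
The maximum principle, applied to $(\widetilde S(\sigma+t)-\widetilde S(\sigma))/t$ for real $t\neq0$, extends this bound to the strip. Since $\partial_x\widetilde S=s\widetilde S'(s)$, the proof is complete.\hfill$\Box$

\section{Appendix B: Proof of Lemma~\ref{lem:rat}}

We first describe how a stable function $R$ that nearly satisfies the interpolation conditions is made admissible. Let $d:=\theta_p+1$, and for $\epsilon>0$ define
$$
F_\epsilon(s):=\frac1{(1+\epsilon s)(1+\epsilon s/d)^d}\,,\qquad
R_\epsilon:=1-F_\epsilon\cdot\Big(1-\frac s{s+\epsilon}R\Big).
$$
Then $R_\epsilon$ is stable, $R_\epsilon(0)=0$ and $1-R_\epsilon=O(s^{-d})$ at infinity. At each node, $R_\epsilon\to R$ as $\epsilon\to0$. There is a unique real polynomial $q$ of degree less than $N$ for which
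$$
S_1:=R_\epsilon+\frac{s\,q(s)}{(s+1)^{N+d}}
$$
is an interpolant, and $S_1$ is then admissible. The added term lies in a fixed finite-dimensional space, and depends linearly on the interpolation errors of $R_\epsilon$. It therefore tends to zero with those errors, in any norm.

(b) Let $R$ be the given interpolant. The impulse response of $F_\epsilon$ is a probability density, and that of $s/(s+\epsilon)$ is a measure of total variation $2$. So the step response of $R_\epsilon$ is bounded by $2+2K$. For small $\epsilon$ the added term contributes at most $1$.

(a) Note that $A\ge1$. On replacing $S(s)$ by $\frac12(S(s)+\overline{S(\bar s)})$, we may assume that $S$ is real on the real axis. For $0<\eta<1$ let $\phi(s):=(s+\eta)/(1+\eta s)$. Then $|s\phi'/\phi|\le1$ on $\overline{\C_+}$, so $S\circ\phi$ satisfies the same two bounds as $S$. At the nodes it tends to $S$ as $\eta\to0$.

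In the variable $v=(s-1)/(s+1)$, the function $S\circ\phi$ is analytic on a disc of radius greater than one, and $s\,d/ds=\frac12(1-v^2)\,d/dv$. Its Taylor polynomials in $v$ therefore provide stable functions $R$ with $|R|\le2A$ and $|sR'|\le2A\Omega$, whose interpolation errors are as small as we please.

On $\overline{\C_+}$, both $F_\epsilon$ and $s/(s+\epsilon)$ are bounded by $1$, and their images under $s\,d/ds$ are bounded by $2$. Hence $|R_\epsilon|\lesssim A$ and $|sR_\epsilon'|\lesssim A\Omega$, uniformly in $\epsilon$ and $d$. The same bounds hold for $S_1$ once the interpolation errors are small enough.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BE} P. Borwein and T. Erd\'elyi, {\em Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BB} S. Boyd and C. Barratt, {\em Linear Controller Design: Limits of Performance}, Prentice-Hall, 1991.

\bibitem{BD} S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, {\em Systems Control Lett.} 9 (1987).

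\bibitem{DP} M. A. Dahleh and J. B. Pearson, Minimization of a regulated response to a fixed input, {\em IEEE Trans. Automat. Control} 33 (1988).

\bibitem{DFT} J. C. Doyle, B. A. Francis and A. R. Tannenbaum, {\em Feedback Control Theory}, Macmillan, 1992.

\bibitem{Gar} J. B. Garnett, {\em Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{HEHW} R. D. Hill, A. C. Eberhard, R. B. Wenczel and M. E. Halpern, Fundamental limitations on the time-domain shaping of response to a fixed input, {\em IEEE Trans. Automat. Control} 47 (2002).

\bibitem{Hor} L. H\"ormander, Generators for some rings of analytic functions, {\em Bull. Amer. Math. Soc.} 73 (1967).

\bibitem{KT} P. P. Khargonekar and A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, {\em IEEE Trans. Automat. Control} 30 (1985).

\bibitem{Lan} E. Landau, Absch\"atzung der Koeffizientensumme einer Potenzreihe, {\em Arch. Math. Phys.} 21 (1913).

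\bibitem{LMB} K. Lau, R. H. Middleton and J. H. Braslavsky, Undershoot and settling time tradeoffs for nonminimum phase systems, {\em IEEE Trans. Automat. Control} 48 (2003).

\bibitem{Mid} R. H. Middleton, Trade-offs in linear control system design, {\em Automatica} 27 (1991).

\bibitem{New} D. J. Newman, Derivative bounds for M\"untz polynomials, {\em J. Approx. Theory} 18 (1976).

\bibitem{SBG} M. M. Seron, J. H. Braslavsky and G. C. Goodwin, {\em Fundamental Limitations in Filtering and Control}, Springer, 1997.

\bibitem{Tag} H. Taghavian, Fundamental limitations of monotonic tracking systems, arXiv:2508.08844, 2025.

\bibitem{WH} R. B. Wenczel and R. D. Hill, Continuous-time performance limitations for overshoot and related tracking measures, arXiv:1103.4198, 2011.

\bibitem{ZF} G. Zames and B. A. Francis, Feedback, minimax sensitivity, and optimal robustness, {\em IEEE Trans. Automat. Control} 28 (1983).

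\bibitem{Zyg} A. Zygmund, {\em Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
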